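# Chain components of random Markov equivalence classes have few cliques on every skeleton

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data determine a causal directed acyclic graph only up to Markov equivalence, and the undetermined directions lie in the chain components of the class. He, Jia and Yu found by simulation that these components are small in most sparse classes. Existing theory covers only particular random graph models. In this paper, we prove a bound that holds for every underlying graph. In a uniformly random class with any given skeleton, the number of maximal cliques in the chain component of any given vertex has an exponential tail, with absolute constants. Hence, with high probability, all chain components on $p$ vertices have $O(\log p)$ maximal cliques. The same conclusion holds for a uniformly random acyclic orientation. If the skeleton has clique number $\omega$, then with high probability every component of a random class is a clique plus $O(\min\{\omega,\log p\}\log p)$ vertices, and this order is attained. We also bound the mean class size and the number of undirected edges, and we characterize the sparse skeletons that have linearly many nontrivial chain components.

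## 1. Introduction

Directed acyclic graphs (DAGs) are a standard language for causal models. DAGs that imply the same conditional independencies form a Markov equivalence class, which is represented by a completed partially directed acyclic graph (completed PDAG). Its undirected edges are the relations whose directions must be found by intervention. They form connected pieces, called chain components, and each piece is a separate problem of experimental design.

He, Jia and Yu [7] asked how large these problems are for a typical member of a model space. They constructed a reversible Markov chain on the set $\mathcal S_p^n$ of classes with $p$ vertices and at most $n$ edges. In their samples, (1) most edges were directed, (2) the largest chain component grew very slowly with $p$ and (3) the number of chain components grew about linearly. They proposed classes of bounded degree and connected classes as further spaces to study.

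A real network need not resemble the skeleton of a typical member of $\mathcal S_p^n$. It may have hubs, clusters, spatial structure or dense parts. One might expect that on some networks the undirected edges percolate and form an extended component. We show that this never happens: on every graph, a typical chain component is the union of a few cliques. In particular, finding (2) needs only the absence of large cliques.

### 1.1. Markov equivalence classes and their chain components

Let $G=(V,E)$ be an undirected graph with $p$ vertices, $n$ edges and clique number $\omega$. For $W\subseteq V$, let $\kappa(W)$ be the number of maximal cliques of the induced subgraph $G[W]$, with $\kappa(\emptyset)=0$. This number is nondecreasing in $W$.

Let $\mathcal D$ be a DAG with skeleton $G$. We write $\mathrm{pa}(y)$ for the parents of $y$, $\mathrm{fa}(y)=\mathrm{pa}(y)\cup\{y\}$, and $\mathrm{An}(y)$ for the ancestors of $y$, including $y$. A set is *ancestral* if it contains the parents of all its members. A *v-structure* is a subgraph $x\to z\leftarrow y$ with $x,y$ nonadjacent, and $z$ is its *collider*. An acyclic orientation without colliders is *moral*.

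**Lemma 1** (Verma and Pearl [15]). *The Markov equivalence class of a DAG consists of the DAGs that share its skeleton and its v-structures.*

We identify a class $\mathcal C$ with its completed PDAG and write $|\mathcal C|$ for the number of its DAGs. An edge is *compelled* if it has the same direction in all of them, and *undirected* otherwise. Let $\Pi_y$ be the set of compelled parents of $y$. The *chain component* $\tau(y)$ is the set of vertices joined to $y$ by undirected paths.

**Definition 1** (Uniform laws on a skeleton). $\mathbb P_G$ is the uniform distribution on the classes with skeleton $G$, and $\mathbb E_G$ is its expectation. $\mathbb Q_G$ is the uniform distribution on the acyclic orientations of $G$.

### 1.2. Earlier results on random classes

Gillispie and Perlman [6] listed all classes on at most ten vertices, and He, Jia and Yu [7, 8] explored large sparse classes by simulation. Radhakrishnan, Solus and Uhler [13] fix the skeleton, as we do, and enumerate classes on paths, cycles and several families of trees.

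The probabilistic theorems that we know concern particular random graphs. Katz et al. [10] bound the expected number of undirected edges in a randomly ordered dense Erdős–Rényi graph. Schmid and Sly [14] prove that the ratio of the number of all DAGs to the number of all classes converges. Jahn, Eberhardt and Schulman [9] give lower bounds on class sizes for sparse random DAGs. Engel and Schmid [5] find a phase transition in preferential attachment DAGs, beyond which a chain component has polynomial expected size. These arguments use a sequential or layered construction of the random graph, which is not available for an arbitrary fixed skeleton.

Our proofs use switching, as in McKay and Wormald [12]. Modifying a small fraction of many possible places is the device of Kesten's pattern theorem [11]. Recovering part of an acyclic orientation as the ancestors of one vertex is familiar from heaps of pieces [16]. One of our switches is the MakeV operator of [4, 7]. The main difficulty is to undo a switch when degrees are unbounded and only the equivalence class of the result is known.

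In Section 2, we state the main theorem and determine the extremal size of chain components. Section 3 treats undirected edges and the number of components. The main theorem is proved in the Appendix.

## 2. Chain components on an arbitrary skeleton

### 2.1. A universal exponential tail

**Theorem 1** (Chain components have few cliques). *There are absolute constants $A,\alpha>0$ such that, for every graph $G$, vertex $v$ and integer $k\ge1$:*

1. $\mathbb P_G\big(\kappa(\tau(v))\ge k\big)\le Ae^{-\alpha k}$;
2. $\mathbb Q_G\big(v\text{ is the source of }\mathcal D[\tau(v)]\text{ and }\kappa(\tau(v))\ge k\big)\le Ae^{-\alpha k}$.

Every chain component has a source. Conditioning on the skeleton and summing over $v$ therefore gives the following.

**Corollary 1** (Model spaces). *Consider any distribution on classes, or on DAGs, with $p$ vertices in which the probability of a model depends only on its skeleton. The probability that some chain component has at least $k$ maximal cliques is at most $Ape^{-\alpha k}$.*

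This covers $\mathcal S_p^n$ for every $n$, and both further spaces proposed in [7]. Moreover, $|\tau|\le\omega\,\kappa(\tau)$, so $\mathbb E_G|\tau(v)|=O(\omega)$. On average, $O(\omega)$ single-vertex interventions thus orient the whole component of a given variable, whatever the size and the degrees of $G$.

### 2.2. The size of the largest chain component

**Theorem 2** (Extremal size).

1. *There is an absolute constant $A_1$ such that the following holds for every $G$ with $p\ge2$. With $\mathbb P_G$-probability at least $1-1/p$, every chain component has at most $A_1\min\{\omega,\log p\}\log p$ vertices outside its largest clique.*
2. *For any integers $\omega_p\ge2$, there are graphs with $p$ vertices, at most $p$ edges and clique number at most $\omega_p$ for which the following holds. With $\mathbb P_G$-probability tending to one, some chain component has at least $\frac1{40}\min\{\omega_p,\log p\}\log p$ vertices outside its largest clique.*

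*Proof.* (1) Chain components are chordal (Lemma 2 in Appendix A.1). Fix a clique tree [2] for each of them. If $K,K'$ are adjacent in this tree, then $K\cap K'\neq\emptyset$ and no edge joins $K\setminus K'$ to $K'\setminus K$.

Fix vertices $a,c$. Consider the classes that have such a pair with $c\in K\cap K'$, $a\in K\setminus K'$ and $|K'\setminus K|\ge s$. For nonempty $Z\subseteq K'\setminus K$, reorient the component in the order
$$(K\cap K')\setminus\{c\},\quad K\setminus K',\quad Z,\quad c,\quad K'\setminus(K\cup Z),$$
and continue outward along the clique tree. This adds exactly the v-structures $a'\to c\leftarrow z$ with $a'\in K\setminus K'$ and $z\in Z$. The old v-structures at $c$ have both parents outside the component. Hence the new class determines $Z=\{z:a\to c\leftarrow z\text{ is a v-structure}\}$, and then the old class. The classes considered therefore have probability at most $1/(2^s-1)$.

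Take $s=\lceil3\log_2p\rceil+2$, sum over $a,c$ and apply Corollary 1. With probability at least $1-1/p$, every clique tree has $O(\log p)$ edges, and crossing an edge adds at most $\min\{\omega,s\}$ vertices.

(2) Let $t=\min\{\omega_p-1,\lfloor\frac14\log p\rfloor\}$, $k=\lfloor\frac18\log p\rfloor$, $b=2^t-1$ and $m=bk$. Take $m$ disjoint cliques of size $t+1$, and join one vertex $c_i$ of each to a hub $x$.

Only $x$ and the $c_i$ can be colliders, and $c_i$ can be a collider in $b$ ways. If $c_i$ is not a collider, only the direction of $xc_i$ matters. So there are at most $(b+2)^m$ classes. Among them, $\binom mkb^{m-k}$ have no collider at $x$ and exactly $k$ noncolliders $c_i$. In these classes, $\tau(x)$ contains $k$ of the cliques. Since $\binom mk\ge b^k$, their probability is at least
$$\big(b/(b+2)\big)^{bk}\ge e^{-2k}\ge p^{-1/4}.$$
For large $p$, take $\lfloor\sqrt p\rfloor$ disjoint copies of this graph and add isolated vertices. The copies are independent under $\mathbb P_G$, so with probability tending to one some copy has such a component. ∎

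## 3. Undirected edges and the number of chain components

We now turn to findings (1) and (3) of [7]. Let $U$ be the number of undirected edges, and $N$ the number of chain components with at least two vertices. Let $e_\Delta$ be the number of edges of $G$ whose ends both have degree at most $\Delta$. For a nonisolated vertex $y$, write $\mathrm{adj}(y)$ for its neighbors in $G$, and put
$$\delta_y=\min_{x\in\mathrm{adj}(y)}\big|\mathrm{adj}(y)\setminus(\mathrm{adj}(x)\cup\{x\})\big|,\qquad \Lambda=\sum_{y\text{ nonisolated}}\frac2{2+\delta_y}.$$

**Theorem 3** (The total ambiguity). *Let $G$ have at least one edge, and let $\nu=\min\{p,\Lambda\log_2\omega\}$. Then:*

1. $\mathbb E_G|\mathcal C|\le\min\{\omega^\Lambda,\ 2(\lfloor2\Lambda\rfloor+1)!\}$;
2. $\mathbb E_GU\le A_2\,\omega^2\nu\log(ep/\nu)$, *where $A_2$ is an absolute constant;*
3. $c_\Delta e_\Delta\le\mathbb E_GN\le e_\Delta+2n/\Delta$ *for every integer $\Delta\ge1$, where $c_\Delta>0$ depends only on $\Delta$.*

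Thus on every triangle-free $d$-regular graph with $d\ge2$, the expected proportion of undirected edges is $O(d^{-2}\log d)$. If all $\delta_y\ge\eta p$, the mean class size is bounded in terms of $\eta$; this is a counterpart, for a single skeleton, of the bounded ratio in [14]. If $n=O(p)$, then $\mathbb E_GN$ has order $p$ if and only if $e_\Delta$ has order $p$ for some fixed $\Delta$.

*Proof.* (1) Let $\mathcal F_y$ be the set of acyclic orientations in which some $x\in\mathrm{pa}(y)$ has $\mathrm{pa}(y)\subseteq\mathrm{fa}(x)$. Given such an orientation, there are at least $\delta_y$ children $w$ of $y$ that are not adjacent to $x$. Choose one, put $B=\mathrm{An}(y)$ and $B'=\mathrm{An}(w)\setminus B$, and reverse all edges between $B$ and $B'$. The result $\mathcal D'$ is acyclic, and in it $\mathrm{An}(w)=B'$ and $\mathrm{An}(y)=B\cup B'$. So $\mathcal D'$ and $w$ determine the original orientation.

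In $\mathcal D'$, the parents of $y$ that are maximal in the ancestor order are $x$ and possibly $w$. Hence $\mathcal D'\notin\mathcal F_y$, and $\mathcal D'$ leaves at most two possibilities for $x$. Given $x$, consider the other parents of $y$ that are not adjacent to $x$. They lie in $B'$, so $w$ is the unique maximal one. Therefore $\delta_y\mathbb Q_G(\mathcal F_y)\le2(1-\mathbb Q_G(\mathcal F_y))$.

Let $r=\sum_\tau(|\tau|-1)$, which is the number of vertices with $\mathrm{pa}(y)\ne\Pi_y$. By Lemma 3 in Appendix A.1, its $\mathbb Q_G$-mean is at most $\sum_y\mathbb Q_G(\mathcal F_y)\le\Lambda$. Each vertex of a component after the first is attached to a clique of fewer than $\omega$ earlier vertices, so $|\mathcal C|\le\omega^r$. Also $|\mathcal C|\le\prod_\tau|\tau|!\le(r+1)!$. Finally, $1/\mathbb E_G|\mathcal C|$ equals the $\mathbb Q_G$-mean of $1/|\mathcal C|$. The inequalities of Jensen and Markov give the two bounds.

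(2) Since $2^N\le|\mathcal C|$, part (1) gives $\mathbb E_GN\le\nu$. For every $k$,
$$U\le\omega^2\Big(kN+\sum_v\kappa(\tau(v))\,\mathbf 1\{\kappa(\tau(v))>k\}\Big).$$
Apply Theorem 1 with $k=\lceil(2/\alpha)\log(ep/\nu)\rceil$.

(3) A nontrivial component contains an edge counted by $e_\Delta$ or a vertex of degree greater than $\Delta$. This gives the upper bound.

Let $uv$ be counted by $e_\Delta$. Choose a DAG in each class, and move $u,v$ to the front of a topological order. Then $uv$ is undirected in the new class. Triples avoiding $u$ and $v$ are unaffected. If $u'\in\{u,v\}$ and $w\notin\{u,v\}$, then $u'\to w\leftarrow w'$ is an old v-structure exactly when it is a new one and $u'\to w$ was an old edge. So the new class and the old directions of the at most $2\Delta-1$ edges at $u$ and $v$ determine the old class. Thus $uv$ is undirected with probability at least $2\cdot4^{-\Delta}$.

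Choose $k$ with $Ae^{-\alpha k}\le4^{-\Delta}$. With probability at least $4^{-\Delta}$, the edge $uv$ lies in a component with fewer than $k$ maximal cliques. Such a component contains at most $k\Delta^2$ edges counted by $e_\Delta$. Take $c_\Delta=4^{-\Delta}/(k\Delta^2)$. ∎

## 4. Conclusions and discussions

We have shown that a typical class has only simple chain components in every model space defined by conditions on the skeleton. Large cliques are the only way to obtain components of more than polylogarithmic size.

Uniformity given the skeleton matters. A star with $k$ leaves, oriented by a random ordering of its vertices, is entirely undirected with probability $2/(k+1)$. A tree whose in-degrees are restricted to at most one is always entirely undirected.

Our constants are far from optimal and do not reproduce the numerical values in [7]. We do not know the best exponent $\alpha$, or whether a similar theorem holds with latent variables.

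## Appendix: Preliminary results and proof of Theorem 1

### A.1. Preliminary results

**Lemma 2** (Andersson, Madigan and Perlman [1]). *A completed PDAG has no partially directed cycle. Its chain components induce chordal graphs, and $\Pi_y$ is constant on each of them. The DAGs of the class are obtained by choosing a moral orientation of each component independently.*

A moral orientation of a connected chordal graph has exactly one source, and any vertex can be that source [1, 2]. The next lemma restates Chickering's rule for labeling edges.

**Lemma 3** (Chickering [3, 4]). *Let $\mathcal D\in\mathcal C$. If a parent $x$ of $y$ satisfies $\Pi_x\cup\{x\}\subseteq\mathrm{pa}(y)\subseteq\mathrm{fa}(x)$, then $xy$ is undirected and $\Pi_y=\Pi_x$. If there is no such parent, then $\Pi_y=\mathrm{pa}(y)$.*

Call $y$ *initial* if $\Pi_y=\emptyset$. By Lemmas 2 and 3, this holds exactly when $\mathrm{An}(y)$ contains no collider. A component of initial vertices is ancestral, and it contains every vertex whose parents form a nonempty clique in it.

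From now on the vertex $v$ is fixed.

**Definition 2** (Anchored vertex). A vertex is *anchored* in a class if it is an ancestor of $v$ in every DAG of the class.

**Lemma 4.** *If $x\to z$ is compelled and $z\in\mathrm{An}(v)$ in some DAG of the class, then $x$ is anchored.*

*Proof.* Let $z=z_0\to\dots\to z_m=v$ in that DAG. Suppose that a nontrivial path of compelled edges leads from $x$ to $z_i$. If $z_i\to z_{i+1}$ is compelled, extend the path. Otherwise $\Pi_{z_i}=\Pi_{z_{i+1}}$, and we replace its last vertex by $z_{i+1}$. By induction such a path reaches $v$. ∎

The edges of a v-structure are compelled. So is $x\to z$ whenever $y\to x$ is compelled and $y,z$ are nonadjacent.

**The tree of a moral orientation.** Take a moral orientation, with source $v$, of a connected graph with $k$ maximal cliques. Put $K_z=\mathrm{pa}(z)$ and $F_z=\mathrm{fa}(z)$. For $z\ne v$, let $z^-$ be the last vertex of the clique $K_z$, so that $K_z\subseteq F_{z^-}$. Call $z$ a *successor* of $z^-$. This defines a tree $T$ with $v$ at the top, in which every vertex of $K_z$ lies above $z$. Call $z$ a *step* if $K_z\ne F_{z^-}$. Successors of $v$ are not steps.

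Every maximal clique is $F_x$ for a vertex $x$ all of whose successors are steps. Let $\ell$ be the number of leaves of $T$. Fewer than $\ell$ vertices have several successors, so at least $k-2\ell$ steps are only successors.

**Switching.** Suppose that each element of a set $\mathcal B$ can be changed in at least $\gamma$ ways into an element of a set $\mathcal E$. Suppose also that the element and the change can be recovered from the result and one of at most $h$ hints. Then $|\mathcal B|\le(h/\gamma)|\mathcal E|$. We call $h/\gamma$ the *ratio* of the switching, and we often use $\binom bj\ge(b/j)^j$.

### A.2. Proof of Theorem 1

Let $W(\mathcal D)$ be the set of parents in the v-structures whose collider lies in $\mathrm{An}(v)$. Put
$$m(\mathcal D)=\kappa(W(\mathcal D)),\qquad m(\mathcal C)=\min_{\mathcal D\in\mathcal C}m(\mathcal D),\qquad \rho_k=6\cdot2^{-k/10^7}.$$
We deduce Theorem 1 from two statements about initial components, which hold for every $G$, $v$ and $k$.

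**Theorem 4.** $\mathbb Q_G\big(\mathrm{pa}(v)=\emptyset,\ \kappa(\tau(v))=k\big)\le\rho_k\,\mathbb Q_G\big(m(\mathcal D)\le3k\big)$.

**Theorem 5.** $\mathbb P_G\big(\Pi_v=\emptyset,\ \kappa(\tau(v))=k\big)\le\rho_k\,\mathbb P_G\big(m(\mathcal C)\le3k\big)$.

If $v$ is initial, then $m=0$. So in proving these we may assume $k\ge10^7$.

Call a set $P$ *admissible* for $\mathcal C$ if $P=\Pi_z$ for some $z$. A *$P$-block* of $\mathcal D$ is a set $B$ with $\mathrm{pa}(y)\setminus B=P$ for all $y\in B$. A union of $P$-blocks is a $P$-block. Let $B_P$ be the largest one.

**Lemma 5.** *Let $P$ be admissible for $\mathcal C$, let $\mathcal D\in\mathcal C$ and let $B=B_P$. Write $\mathcal C[B]$ for the class of $\mathcal D[B]$, and $\Pi^B_y$ for the compelled parents in it.*

1. *$\Pi_y=P\cup\Pi_y^B$ for $y\in B$. The set $B$ is a union of chain components and does not depend on $\mathcal D\in\mathcal C$.*
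2. *Replacing $\mathcal D[B]$ by any acyclic orientation of $G[B]$ gives a DAG. The set $P$ remains admissible, and $B_P$ and the v-structures not contained in $B$ are unchanged.*
3. *If $P'\ne P$ is admissible and $v\in B_P\cap B_{P'}$, then $m(\mathcal D[B_P])\ne m(\mathcal D[B_{P'}])$ and $m(\mathcal C[B_P])\ne m(\mathcal C[B_{P'}])$.*

*Proof.* (1) The source of some component has $\mathrm{pa}=\Pi=P$. The test in Lemma 3 depends on $y$ only through $\mathrm{pa}(y)$, so $\Pi_y=P$ whenever $\mathrm{pa}(y)=P$. If $y\in B$ has a parent in $B$, only a parent $x\in B$ can pass the test. By induction along a topological order, it passes in $\mathcal D$ exactly when it passes in $\mathcal D[B]$. This proves the formula.

It follows that $B\cup\tau(y)$ is a $P$-block for $y\in B$, so $\tau(y)\subseteq B$. By the formula, $B$ is then a $P$-block of every DAG in $\mathcal C$. By symmetry, it is the largest one in each of them.

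(2) No vertex of $B$ is an ancestor of a vertex of $P$, so no directed path leaves $B$ and returns. Hence the result is acyclic and the DAG on $\mathrm{An}(P)$ is unchanged. A source of the new orientation of $B$ has $\Pi=P$, as in (1). A superset of $B$ is a $P$-block after the change exactly when it was one before. The assertion about v-structures holds because every vertex of $P$ is adjacent to every vertex of $B$.

(3) Put $S=\mathrm{An}(v)\cap B_P$ and $S'=\mathrm{An}(v)\cap B_{P'}$. Each vertex of $\mathrm{An}(v)\setminus S=\mathrm{An}(P)$ is a proper ancestor of each vertex of $S$, and likewise for $S'$. So $S$ and $S'$ are nested. Also $P=\mathrm{pa}(v)\setminus S$ and $P'=\mathrm{pa}(v)\setminus S'$. We may therefore assume that $P'\subsetneq P$, and then $S\subsetneq S'$ for every $\mathcal D\in\mathcal C$.

Let $z$ be a source of $\mathcal D[S]$. Since $\Pi_z=P\ne P'$, it is not initial in $\mathcal D[B_{P'}]$. Hence that DAG has a v-structure $a\to c\leftarrow b$ with $c\in\mathrm{An}(z)$, and $a,b\in S'\setminus S$. Each of $a,b$ is adjacent to all of $S$ or to none of it.

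Let $W=W(\mathcal D[B_P])\subseteq S$. Then $W(\mathcal D[B_{P'}])\supseteq W\cup\{a,b\}$. Adding $a$ and $b$ to $W$ either creates an isolated vertex or doubles a positive number of maximal cliques. So $m(\mathcal D[B_P])<m(\mathcal D[B_{P'}])$. By (2), every DAG of $\mathcal C[B_{P'}]$ is the restriction of a DAG of $\mathcal C$, so the strict inequality passes to the minima. ∎

*Proof of Theorem 1.* Fix $P$. Condition on its being admissible, on $B_P=B\ni v$ and on the v-structures not contained in $B$. By Lemmas 1 and 5, $\mathcal C[B]$ has law $\mathbb P_{G[B]}$. If $\Pi_v=P$, then $v\in B_P$, and $v$ is initial in $\mathcal C[B_P]$ with the same chain component. Theorem 5 gives
$$\mathbb P_G\big(\Pi_v=P,\ \kappa(\tau(v))=k\big)\le\rho_k\,\mathbb P_G\big(P\text{ admissible},\ v\in B_P,\ m(\mathcal C[B_P])\le3k\big).$$
By Lemma 5(3), a class belongs to the event on the right for at most $3k+1$ sets $P$. Hence $\mathbb P_G(\kappa(\tau(v))=k)\le(3k+1)\rho_k$, which proves (1).

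For (2), condition instead on the directions of all edges not contained in $B$. Apply Theorem 4 to the event $\mathrm{pa}(v)=\Pi_v=P$, and sum over $P$ in the same way. ∎

### A.3. Proof of Theorem 4

Let $v$ be a source of $\mathcal D$, let $\tau=\tau(v)$ have $k$ maximal cliques, and let $T$ be the tree of $\mathcal D[\tau]$. Call a collider $y$ *near* if it has a parent $x'$ such that $\mathrm{pa}(y)\setminus\{x'\}$ is a nonempty clique in $\tau$, and $x'$ lies in $\tau$ or is a source of $\mathcal D$. We divide the DAGs into three cases.

**Case 1: $\ell\ge k/400$.** For a set $L$ of leaves of $T$, reverse all edges inside the ancestral set $\tau\setminus L$. In the result this set is $\mathrm{An}(v)$, so no hint is needed and $m\le k$. The ratio is at most $2^{-k/400}$.

**Case 2: $\ell<k/400$ and there are at least $k/50$ near vertices.** Fix $b=\lceil k/50\rceil$ of them, and choose a subset $Y$ of size $j=\lfloor b/4\rfloor$. Let $X$ be the set of parents of $Y$ outside $\tau$; these are sources. Reverse all edges inside $\tau\cup Y$. The result is acyclic and has $\mathrm{An}(v)=\tau\cup Y\cup X$. Each $y\in Y$ adds at most two maximal cliques to this set, so $m\le k+2j\le3k$.

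The new $\mathrm{An}(v)$ has at most $\ell$ sources in $\tau$ and at most $j$ in $Y\cup X$. The hint says which of them form $X$, and the reversal can then be undone. The ratio is at most $2^{k/400+j}/4^j\le2\cdot2^{-k/400}$.

**Case 3: $\ell<k/400$ and there are fewer than $k/50$ near vertices.** At least $k/2$ steps are only successors. Fix $b=\lceil k/4\rceil$ of them whose depths in $T$ have the same parity. Choose $j=\lfloor b/6\rfloor$ of these steps $z$, and reverse the edges $z^-\to z$. The pairs $z^-,z$ are disjoint, and each is consecutive in a depth-first order of $T$. So reversing any subset of these edges gives a DAG $\mathcal D^*$. In it $v$ is still a source, so $m=0$.

Let $\tau^*$ be the component of $v$ in $\mathcal D^*$. Then $\tau^*\subseteq\tau$, because a first vertex of $\tau^*\setminus\tau$ would have a nonempty clique of $\tau$ as its parents in $\mathcal D$. Also, a source of $\mathcal D^*$ lies in $\tau$ or is a source of $\mathcal D$. Hence every near vertex of $\mathcal D^*$ is near in $\mathcal D$ or is the head $z^-$ of a reversed edge.

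If some edge is reversed, then the head $z^-$ that comes first in the depth-first order is near in $\mathcal D^*$. Indeed, it is a collider because $z$ is a step. Its other parents form the clique $K_{z^-}\subseteq\tau^*$. The parents of $z$ lie in that clique, so $z$ is in $\tau^*$ or is a source.

To decode, repeatedly examine the smallest unexamined near vertex $y$ of the current DAG. At most two parents of $y$ leave a clique when removed. So a ternary hint tells whether $y$ is the head of a reversed edge, and of which one; if it is, restore that edge. By the two preceding paragraphs, this restores all edges with at most $k/50+j$ hints. The ratio is at most $3^{k/50+j}/6^j\le2\cdot2^{-k/400}$.

The three ratios sum to less than $\rho_k$. ∎

### A.4. Proof of Theorem 5

A class does not determine $\mathrm{An}(v)$, so the switches above cannot be undone from the class alone. We instead create v-structures that can be recognized because their colliders are anchored.

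For a connected chordal graph $H$, let $q$ be the number of maximal cliques with at least three vertices. Let $g$ be $q$ plus the number of vertices of degree one.

**Lemma 6.** *Let $H$ be a connected chordal graph containing $v$. At least $2^{g/84-1}$ classes with skeleton $H$ have all their colliders anchored. One such class contains a DAG in which every vertex is an ancestor of $v$.*

*Proof.* Fix a moral orientation with source $v$. It serves only to define $T$, $K_z$, $F_z$ and the steps.

**Insertion.** We build new orientations by inserting vertices one at a time, each after those above it in $T$. When $z$ is inserted, its neighbors already present form the clique $K_z$. The current orientation orders this clique linearly, and we call its last vertex the *pivot*. We give $z$ a position in this order before the pivot. The *default* position is immediately before it. The orientation stays acyclic, and every inserted vertex is an ancestor of $v$.

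Equivalence passes to induced subgraphs. Hence anchored vertices stay anchored, and inequivalent orientations stay inequivalent. We may stop at any time and add each remaining $z$ as a child of all of $K_z$, which creates no v-structure.

Call an orientation *good* if all its colliders are anchored. The v-structures created by inserting $z$ have the form $z\to x\leftarrow y$ with $y\notin K_z$. So goodness is preserved if every child $x$ of $z$ satisfies
$$x\text{ is anchored, or has no parent outside }K_z,\text{ or has a child outside }K_z.\tag{A.1}$$
In the last case, a new v-structure at $x$ compels the edge to that child, and Lemma 4 applies. The pivot satisfies (A.1), since it is $v$ or has a child. Default insertion is therefore always allowed, which proves the second assertion.

Let $2^L$ be the number of classes in the statement. Cutting $T$ below every vertex with several successors gives fewer than $2\ell$ downward paths, called *branches*. We show that
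$$L\ge(\ell-1)/6\qquad\text{and}\qquad L\ge(q-12\ell)/6.\tag{A.2}$$
These imply $g\le q+\ell+1\le84L+14$, and hence the lemma.

**The first bound.** Assume $\ell\ge2$. If $j\ge1$ branches that end in leaves start at successors of $x$, we can form at least $j/3$ disjoint pairs $(z,z')$ of successors of $x$ in which $z$ starts such a branch. Keep the vertices $x$ of one parity of depth, so that at least $\ell/6$ pairs remain. No such $x$ is then a member of a pair. Omit the vertices below each $z$, and insert all other unpaired vertices by default.

Each pair has two options. In the first, insert $z'$ by default and omit $z$. Then $z$ and $z'$ have no common child in the final DAG. In the second, we give these nonadjacent vertices a common child.

If $x=v$, default insertion does this. Otherwise let $c$ be the pivot of $K_x$, so that $x,c$ are the last two vertices of $F_x$. If $c$ is adjacent to both $z$ and $z'$, insert both by default. If not, insert both immediately before $x$. Then $z\to x\leftarrow z'$ compels $x\to c$, so $x$ is anchored. The only other possible child of $z$ or $z'$ is the pivot $c$, so the orientation is good.

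Different choices give different v-structures, which proves the first bound.

**The second bound.** Let $z_1,\dots,z_6$ be consecutive steps of a branch. Put $S_i=K_{z_i}$, $t_i=z_{i+1}^-$ and $Q_i=F_{t_i}$. Call the path from $z_i$ to $t_i$ *run $i$*. Then $Q_i$ is the union of $S_i$ and run $i$, and
$$t_i\in S_{i+1}\subsetneq Q_i.$$
The path from $z_1$ to $z_6$ is a *window* if $|Q_3|\ge3$. With at most six exceptions per branch, each maximal clique with at least three vertices is the clique $Q_3$ of a window. Selecting a residue class modulo six in each branch gives at least $(q-12\ell)/6$ disjoint windows.

We insert the windows from top to bottom, each without interruption, and insert all other vertices by default. It suffices to show that every good orientation *splits* in the next window, meaning that it has two inequivalent good extensions. Let $c_i$ be the pivot of $S_i$. It is also the last vertex of $Q_i$.

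*(a) If $c_i\in S_{i+1}\cap S_{i+2}$, the orientation splits by the time $z_{i+2}$ is inserted.*

Insert runs $i$ and $i+1$ by default. For $y\in Q_i\setminus S_{i+1}$, the v-structure $y\to c_i\leftarrow t_{i+1}$ anchors $t_{i+1}$. The last two vertices of $Q_{i+1}$ are $t_{i+1},c_i$. So $z_{i+2}$ may be inserted by default or immediately before $t_{i+1}$. For $y'\in Q_{i+1}\setminus S_{i+2}$, only the second choice gives the v-structure $y'\to t_{i+1}\leftarrow z_{i+2}$.

Call $S_i$ *open* if, before $z_i$ is inserted, each of its vertices has a child outside $S_i$. If $c_i\notin S_{i+1}$, then $S_{i+1}$ is open.

*(b) If $S_i$ is open, we can give $Q_i$ any order that extends the order of $S_i$ and ends with $c_i$. In particular, we can make $S_{i+1}$ open.*

During run $i$, condition (A.1) holds for $S_i$ by openness. It holds for the vertices of the run because they have no parents outside the current clique. To make $S_{i+1}$ open, place first the vertices of the run that lie in $S_{i+1}$. Each then has a child in $Q_i\setminus S_{i+1}$, while the vertices of $S_i$ have children outside $Q_i$.

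*(c) If $S_i$ is open, $c_i\notin S_{i+1}$ and $|Q_i|\ge3$, the orientation splits by the time $z_{i+2}$ is inserted.*

Using (b), order $Q_i$ once with $t_i$ first and once with $t_i$ next to last. In both cases $S_{i+1}$ is open. If some $y\ne c_i$ lies in $Q_i\setminus S_{i+1}$, insert $z_{i+1}$ before all of $S_{i+1}$. Only the second order gives $y\to t_i\leftarrow z_{i+1}$.

Otherwise $S_{i+1}=Q_i\setminus\{c_i\}$, and the two orders have different pivots $c_{i+1}$. Insert run $i+1$ and $z_{i+2}$ by default, and put $Y=Q_{i+1}\setminus S_{i+2}\neq\emptyset$. Consider the v-structures whose parents are $z_{i+2}$ and some $y\in Y$. If $c_{i+1}\notin Y$, their collider is $c_{i+1}$ and every $y\in Y$ occurs. If $c_{i+1}\in Y$, their collider is $t_{i+1}$ and exactly the vertices of $Y\setminus\{c_{i+1}\}$ occur. Thus the v-structures determine $c_{i+1}$, and the two orientations are inequivalent.

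We now combine these facts. If $c_1\in S_2\cap S_3$, use (a). Otherwise default insertion makes $S_2$ or $S_3$ open, and by (b) we can arrange that $S_3$ is open. If $c_3\notin S_4$, use (c). If $c_3\in S_4\cap S_5$, use (a). If $c_3\in S_4\setminus S_5$, make $S_4$ open by (b). Then $c_4=c_3$, and $Q_4$ contains $c_3,t_3,z_4$, so (c) applies with $i=4$. This proves (A.2). ∎

*Proof of Theorem 5.* Let $v$ be initial in $\mathcal C$, and let $\tau=\tau(v)$ have $k$ maximal cliques. Take $g$ for $G[\tau]$, and put $\varepsilon=10^{-5}$. We again use three cases.

**Case 1: $g\ge\varepsilon k$.** In a DAG of $\mathcal C$, reorient the ancestral set $\tau$ according to any class given by Lemma 6. This adds the v-structures of that class and changes no others. Their colliders are anchored in the new class. No other collider is anchored, because $\mathrm{An}(v)\subseteq\tau$ in the new DAG. So we recover $\mathcal C$ by erasing the v-structures with anchored colliders. Here $m\le k$, and the ratio is at most $2\cdot2^{-\varepsilon k/84}\le\rho_k/3$.

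**Sites.** Suppose now that $g<\varepsilon k$. Every edge of a chordal graph is a bridge or lies in a triangle. Contracting the edges in triangles turns $G[\tau]$ into a tree with at least $k-g$ edges. Mark the contracted nodes, the leaves, the nodes of degree at least three and the node of $v$. There are at most $2g$ marks, and the tree consists of fewer than $2g$ paths between marked nodes. In particular, at most $4g$ bridges meet marked nodes.

A *site* is a path $a_0a_1a_2a_3a_4$ of unmarked vertices, with $a_0$ closest to $v$. There are at least $k-3g$ unmarked vertices. So we can fix at least $(k-11g)/5\ge k/10$ disjoint sites.

Call $y$ *loose at* an initial vertex $x$ if both of the following hold:

- $\Pi_y=\{x,x'\}$ for an initial vertex $x'\neq x$ that is not adjacent to $x$;
- no vertex $z$ has $\Pi_z=\{y\}$ or $\Pi_z=\{y,x'\}$.

An *obstruction* of a site is a vertex $y$ that is loose at $a_1$, or that has $\Pi_y=\{a_1,a_2,a_3\}$. We call the second kind *triple*.

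**Case 2: at least $k/20$ of the sites have no obstruction.** Fix $b=\lceil k/20\rceil$ of them and choose $j=\lfloor b/8\rfloor$. At each chosen site make the v-structure $a_1\to a_2\leftarrow a_3$. Orient morally the pieces of $\tau$ left by removing these vertices $a_2$. Let $\mathcal C'$ be the resulting class. The pieces are initial components of $\mathcal C'$, so $m(\mathcal C')=0$.

We claim that $\Pi_y$ is unchanged for $y\notin\tau$. Apply Lemma 3 along a topological order. By induction, the test is unchanged for parents $x\notin\tau$. No parent $x\in\tau$ passed it before the switch. If one passed it afterward, $\mathrm{pa}(y)$ would be a nonempty clique in $\tau$ or the set $\{a_1,a_2,a_3\}$ of a chosen site. The first would put $y$ in $\tau$, and the second would make $y$ a triple obstruction. This proves the claim.

At a chosen site, $a_2$ is loose at $a_1$ in $\mathcal C'$, since no set $\Pi_z$ of $\mathcal C$ is a nonempty clique in $\tau$. By the claim, any other vertex loose at $a_1$ in $\mathcal C'$ would be loose there in $\mathcal C$. So $a_2$ is the only one.

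To decode, start with the piece containing $v$ and scan its vertices of degree one in order. A binary hint tells whether the current vertex is the $a_1$ of a chosen site. If it is, we find $a_2$ and $a_3$, and later scan the piece containing $a_3$. This finds all the new v-structures with at most $g+2j$ hints. The ratio is at most $2^{\varepsilon k+2j}/8^j\le2\cdot2^{\varepsilon k-k/160}\le\rho_k/3$.

**Case 3: the remaining classes.** At least $k/20$ of the sites have obstructions; choose one for each. The set $\Pi_y$ of an obstruction meets at most two sites. So we can fix $b=\lceil k/40\rceil$ sites whose obstructions lie in distinct chain components. By Lemma 2, some $\mathcal D\in\mathcal C$ has $\mathrm{pa}(y)=\Pi_y$ for all these obstructions. They are pairwise nonadjacent, because they are not initial and all their parents are.

Choose a set $Y$ of $j=\lfloor b/162\rfloor$ of them. Reorient $\tau$ by a DAG $\sigma$ as in the second assertion of Lemma 6, and reverse every edge from $\tau$ to $Y$. The result $\mathcal D'$ is acyclic: list first the initial vertices of $\mathcal C$ outside $\tau$, then $Y$, then $\tau$, then the rest. Let $\mathcal C'$ be its class. We recover $\mathcal C$ in three steps.

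*(i) The anchored colliders of $\mathcal C'$ are exactly its colliders in $\tau$.*

In $\mathcal D'$, the ancestors of $v$ outside $\tau$ lie in $Y$ or are initial in $\mathcal C$, and none of them is a collider. Conversely, the colliders of $\sigma$ are anchored. Every other v-structure with collider $x\in\tau$ contains an edge $y\to x$ with $y\in Y$.

If $y$ is loose, then $x=v$ or $x$ has a child in $\sigma$. That child is not adjacent to $y$, so Lemma 4 anchors $x$. If $y$ is triple, note that $\sigma$ directs all bridges toward $v$. The v-structure $y\to a_3\leftarrow a_4$ then compels $a_3\to a_2\to a_1\to a_0$, which anchors $a_1,a_2,a_3$.

Consequently, $\mathcal C'$ determines $W=W(\mathcal D')\subseteq\tau\cup Y$, and $m(\mathcal C')\le\kappa(\tau\cup Y)\le k+2j\le3k$.

*(ii) The set $Y$ lies in a list of at most $8g+4j$ vertices determined by $\mathcal C'$.*

List the vertices of degree at most three in $G[W]$. Each $y\in Y$ is listed, by the v-structure $y\to a_1\leftarrow a_2$ or $y\to a_3\leftarrow a_4$. A clique contains at most four listed vertices, so at most $4g$ listed vertices lie in triangles of $G[\tau]$.

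Any other listed vertex of $\tau$ is the tail of a bridge whose head is a collider. At most $4g$ bridges meet marked nodes. An unmarked head has only one parent in $\sigma$, so it is one of the at most $3j$ neighbors of $Y$ in $\tau$. This proves (ii).

One ternary hint per listed vertex now identifies $Y$ and the kind of each of its members.

*(iii) For $y\in Y$, the class $\mathcal C'$ and the kind of $y$ determine the old set $\Pi_y$.*

The neighbors of $y$ outside $\Pi_y$ are its children in $\mathcal D$. They are not ancestors of $v$ in $\mathcal D'$, so they are not anchored. If $y$ is triple, $\Pi_y$ is therefore the set of its anchored neighbors.

If $y$ is loose, with $\Pi_y=\{a_1,x'\}$, we claim that $\Pi_y$ is the set of its neighbors that are anchored or initial in $\mathcal C'$. The vertex $a_1$ is an anchored collider. If $x'\notin\tau$, it is still initial. If $x'\in\tau$, then either $y$ is its only parent and it is initial, or it is a collider and is anchored.

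Suppose that some child of $y$ in $\mathcal D$ is initial in $\mathcal C'$, and let $z$ be the first one in a topological order of $\mathcal D'$. Its parents are the same in $\mathcal D$ and $\mathcal D'$. They form a clique that contains $y$ and consists of vertices initial in $\mathcal C'$. By the choice of $z$, this clique is $\{y\}$ or $\{y,x'\}$. It does not contain $a_1$, so Lemma 3 applied to $\mathcal D$ gives $\Pi_z=\mathrm{pa}(z)$ in $\mathcal C$. This contradicts the looseness of $y$, and proves (iii).

The v-structures of $\mathcal C$ are those of $\mathcal C'$ whose colliders are not anchored, together with the one determined by $\Pi_y$ at each $y\in Y$. So $\mathcal C$ and $Y$ are recovered, and the ratio is at most
$$3^{8\varepsilon k+4j}/162^j\le2\cdot2^{13\varepsilon k-k/6480}\le\rho_k/3.$$
Adding the three cases proves Theorem 5. ∎

## References

[1] Andersson, S. A., Madigan, D. and Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* **25** 505–541.

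[2] Blair, J. R. S. and Peyton, B. (1993). An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation* 1–29. Springer.

[3] Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proc. UAI* 87–98.

[4] Chickering, D. M. (2002). Learning equivalence classes of Bayesian-network structures. *J. Mach. Learn. Res.* **2** 445–498.

[5] Engel, R. and Schmid, D. (2026). Markov equivalence class sizes of affine preferential attachment graphs. arXiv:2612.04250.

[6] Gillispie, S. B. and Perlman, M. D. (2002). The size distribution for Markov equivalence classes of acyclic digraph models. *Artificial Intelligence* **141** 137–155.

[7] He, Y., Jia, J. and Yu, B. (2013). Reversible MCMC on Markov equivalence classes of sparse directed acyclic graphs. *Ann. Statist.* **41** 1742–1779.

[8] He, Y., Jia, J. and Yu, B. (2015). Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs. *J. Mach. Learn. Res.* **16** 2589–2609.

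[9] Jahn, E., Eberhardt, F. and Schulman, L. J. (2025). Lower bounds on the size of Markov equivalence classes. In *Proc. UAI*. arXiv:2506.20933.

[10] Katz, D., Shanmugam, K., Squires, C. and Uhler, C. (2019). Size of interventional Markov equivalence classes in random DAG models. In *Proc. AISTATS*. arXiv:1903.02054.

[11] Kesten, H. (1963). On the number of self-avoiding walks. *J. Math. Phys.* **4** 960–969.

[12] McKay, B. D. and Wormald, N. C. (1990). Uniform generation of random regular graphs of moderate degree. *J. Algorithms* **11** 52–67.

[13] Radhakrishnan, A., Solus, L. and Uhler, C. (2018). Counting Markov equivalence classes for DAG models on trees. *Discrete Appl. Math.* **244** 170–185.

[14] Schmid, D. and Sly, A. (2022). On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395.

[15] Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proc. UAI*.

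[16] Viennot, G. X. (1986). Heaps of pieces, I: Basic definitions and combinatorial lemmas. *Lecture Notes in Math.* **1234** 321–350. Springer.
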